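# Every nonzero continuous measure of conditional variable importance faces the fourth-root barrier

Claude

*Autonomous unpublished manuscript*

**Abstract**

The nonparametric ANOVA measure of variable importance can be estimated at the root-$n$ rate from regression fits that converge at rate $n^{-1/4}$. We ask whether another definition of importance could demand less. We consider all functionals that vanish under conditional independence, are continuous in total variation, and are not identically zero. The outcome is bounded and the adjustment features have a density. Each such functional fails to be second-order pathwise differentiable at some distribution. No procedure for it is root-$n$ consistent at every distribution if the only guarantee on its preliminary fits is a rate slower than $n^{-1/4}$. The unnormalized ANOVA measure is extremal in this class. When the law of the outcome given all features is known, it has at every distribution the largest ratio of value to worst-case sensitivity to error in the reduced regression. Finally, suppose that a functional in the class is invariant under one-to-one recodings of $d\ge3$ adjustment features. Then its minimax error over $\beta$-Hölder perturbations of a suitable smooth distribution is at least of order $n^{-4\beta/(4\beta+d)}$.

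**Keywords:** conditional independence; higher-order influence function; lower bounds; machine learning; variable importance.

## 1 Introduction

Let $O_1,\ldots,O_n$ be independent copies of $O=(X,Y)\sim P$, with features $X\in\mathbb R^p$ and outcome $Y\in[0,1]$. Fix a group $s$ of features and write $Z:=X_{(-s)}$ for the others. Put $\mu_P(x):=E_P(Y\mid X=x)$ and $\mu_{P,s}(z):=E_P(Y\mid Z=z)$. Williamson et al. (2017) measure the importance of $X_s$ by

$$\Phi_s(P):=E_P\{\mu_P(X)-\mu_{P,s}(Z)\}^2,\qquad \Psi_s(P):=\Phi_s(P)/\mathrm{var}_P(Y).$$

Their one-step estimator of $\Phi_s$ has remainder $\|\hat\mu_s-\mu_{P,s}\|^2-\|\hat\mu-\mu_P\|^2$. Their theory therefore requires both regressions to be learned faster than $n^{-1/4}$. They also point out that $\Phi_s$ is generally not second-order pathwise differentiable, which obstructs an exact higher-order correction.

An investigator is free to choose how importance is defined, and many definitions are available. Examples are the measures of Doksum and Samarov (1995), van der Laan (2006), Azadkia and Chatterjee (2021), Williamson et al. (2023) and Verdinelli and Wasserman (2024). It is natural to hope that some definition, perhaps not yet invented, would allow root-$n$ inference with slower learners.

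Earlier lower bounds do not settle this. They concern either (a) estimation of functionals of a prescribed form or (b) testing.

In category (a), Ritov and Bickel (1990), Birgé and Massart (1995), Robins et al. (2009) and Aronow and Lopatto (2026) treat particular integral functionals. Zhang and Janson (2020) rule out useful assumption-free upper confidence bounds for $\Phi_s$. Balakrishnan et al. (2023) introduced a model in which only the accuracy of the preliminary fits is assumed, and found sharp rates for three functionals. Jin and Syrgkanis (2025) extended this theory to linear functionals of generalized regressions, and Gu et al. (2026) study a refined black-box model. These arguments use the form of the functional to compute how it responds to a perturbation.

In category (b), Shah and Peters (2020) show that conditional independence cannot be tested without assumptions. Lundborg et al. (2024) obtain the minimax rate for testing $\Phi_s=0$ under smoothness conditions. Neither result gives an estimation rate for a general measure, which may be extremely flat near the null.

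In our view, an answer should (i) assume no formula for the measure, (ii) assume no differentiability, and (iii) hold away from the null. We consider all nonzero functionals that are continuous in total variation and vanish under conditional independence, and we prove three results.

- Every such functional has quadratic curvature, in infinitely many directions, at some distribution where it is nonzero (Theorem 1). It is not second-order pathwise differentiable there. Moreover, no accuracy guarantee slower than $n^{-1/4}$ suffices by itself for root-$n$ estimation at every distribution (Theorem 2).
- Every such functional $\Gamma$ with finite worst-case sensitivity $\kappa(\Gamma)$ to error in the reduced regression satisfies $|\Gamma|\le\kappa(\Gamma)\Phi_s$, while $\kappa(\Phi_s)=1$ (Theorem 3). Here the law of $Y$ given $X$ is treated as known.
- If such a functional is invariant under recodings of $d\ge3$ adjustment features, then uniform root-$n$ estimation in Hölder models requires smoothness at least $d/4$ (Theorem 4).

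These theorems show that difficult distributions exist. They do not say that every distribution is difficult, which would be false, since a measure can be constant on an open set.

Two borrowed ideas drive the proofs. The first is to hide a confounder in the fine structure of $Z$, as in Shah and Peters (2020). The second is to touch a nonsmooth function with a paraboloid using the variational principle of Stegall (1978), as is done in the theory of viscosity solutions (Crandall and Lions, 1985). Our chi-squared calculations follow Ingster and Suslina (2003).

Section 2 states the results and Section 3 concludes. All proofs are in the Supplementary material.

## 2 Arbitrary importance measures in a nonparametric model

### 2.1 Parameters of interest

Write $W:=(X_s,Y)$ and let $Z$ take values in $[0,1]^d$, with $d\ge1$. Fix probability measures $\lambda_1$ on $\mathbb R^{|s|}$ and $\lambda_2$ on $[0,1]$, neither a point mass, and put $\lambda:=\lambda_1\otimes\lambda_2$. The model $\mathcal M$ consists of all laws of $(W,Z)$ with a density relative to the product of $\lambda$ and Lebesgue measure. Thus $X_s$ and $Y$ may be discrete or continuous. Continuity of a functional always refers to the total variation distance $\mathrm{TV}$.

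We call a real functional $\Gamma$ an *importance measure* if $\Gamma(P)=0$ whenever $X_s$ and $Y$ are independent given $Z$ under $P$. It may take either sign.

Let $Q=(Q_1,\ldots,Q_K)$ be a list of distinct laws of $W$, with $\lambda$-densities $q_k$. Let $f$ be a density on $[0,1]^d$, and let $\theta$ be a measurable map from $[0,1]^d$ to the probability simplex in $\mathbb R^K$. Define $P_{f,\theta}$ by

$$Z\sim f,\qquad W\mid Z=z\ \sim\ \sum_{k}\theta_k(z)Q_k .$$

Let $\mathcal M(Q)$ be the set of all such laws. Theorems 1 and 2 use only the following condition.

**(A)** Each $Q_k$ is a product law whose density is bounded above and away from zero. On $\mathcal M(Q)$, $\Gamma$ is a continuous importance measure that is not identically zero.

**Lemma 1.** *Every continuous importance measure on $\mathcal M$ that is not identically zero satisfies (A) for some $Q$.*

Condition (A) also covers parameters defined only under a positivity restriction. Examples are $\Psi_s$ and, for binary $X_s$, the expected risk difference.

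### 2.2 Local behavior of an importance measure

Fix $f$ and write $P_\theta$ for $P_{f,\theta}$. The maps $\theta$ form a closed convex subset $\Theta$ of the unit ball of the Hilbert space $\mathcal H:=L_2(f;\mathbb R^K)$. A *slice* is a nonempty subset of $\Theta$ obtained by fixing the values of finitely many continuous linear functionals. We count $\Theta$ itself as a slice.

Call $\theta$ *pure* if $\theta(Z)$ is almost surely one of the vertices $e_1,\ldots,e_K$. If the $Q_k$ are product laws, every importance measure vanishes at every pure $\theta$.

If $\theta_0$ is not pure, there are indices $j\neq k$, a number $\eta>0$ and a set $A$ of probability $p_A>0$ on which $\theta_{0j},\theta_{0k}\ge2\eta$. Fix such a choice. A measurable function $b$ is *admissible* if $|b|\le\eta1_A$, and we then put

$$\theta_b:=\theta_0+b\,(e_j-e_k),\qquad P_b:=P_{\theta_b}.$$

**Lemma 2.** *Let $F$ be continuous and bounded above on a slice $S$, with $\sup_SF>0$. There are $\theta_0\in S$, $c>0$ and $v\in\mathcal H$ such that $F(\theta_0)>0$ and*

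$$F(\theta_0)-F(\theta)\ \ge\ c\|\theta-\theta_0\|^2+\langle v,\theta-\theta_0\rangle\qquad\text{for all }\theta\in S .$$

**Lemma 3.** *Let $S$ be a slice containing a point $\theta_0$ that is not pure. The laws $Q_k$ may here depend measurably on $z$.*

*(a) For every $n$, event $E$ and $\epsilon>0$, there is a slice $S'\subseteq S$ containing $\theta_0$ on which $|P_\theta^n(E)-P^n_{\theta_0}(E)|\le\epsilon$.*

*(b) There is a function $b$ with $|b|=\eta1_A$ such that $\theta_{tb}\in S$ for all $t\in[0,1]$.*

The first theorem locates curvature in every range of nonzero values of the measure.

**Theorem 1.** *Assume (A), and let $\Gamma(P_{f,\theta^*})\ne0$. Let $I$ be any nonempty open interval lying between $0$ and this value. There are a point $\theta_0$ that is not pure, a constant $c>0$ and a function $v\in L_2(f)$ such that $P_0:=P_{f,\theta_0}$ has $\Gamma(P_0)\in I$ and*

$$|\Gamma(P_b)-\Gamma(P_0)|\ \ge\ c\int b^2f+\int vbf\qquad\text{for every admissible }b. \tag{1}$$

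Second-order pathwise differentiability at $P_0$ (Robins et al., 2008) requires kernels $D_1\in L_2(P_0)$ and $D_2\in L_2(P_0^2)$ with the following property. Along each path $dP_t=(1+th)\,dP_0$ in the model with $h$ bounded,

$$\Gamma(P_t)=\Gamma(P_0)+t\int D_1h\,dP_0+\frac{t^2}{2}\int D_2\,(h\otimes h)\,dP_0^2+o(t^2). \tag{2}$$

**Corollary 1.** *Under (A), $\Gamma$ is not second-order pathwise differentiable at any distribution $P_0$ given by Theorem 1.*

### 2.3 Asymptotic behavior of arbitrary estimators

We give the statistician a preliminary estimate $\widehat P$ of the entire distribution, with error

$$\rho(\widehat P,P):=\|d\widehat P/dP-1\|_{L_2(P)} .$$

This error dominates both regression errors. Indeed,

$$\mu_P(X)-\mu_{\widehat P}(X)=E_P\big[\{Y-\mu_{\widehat P}(X)\}(1-d\widehat P/dP)\mid X\big],$$

and the same identity holds for the reduced regression. A *procedure* is any sequence of statistics $T_n(O_1,\ldots,O_n;\widehat P)$.

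**Theorem 2.** *Assume (A).*

*(a) Let $\delta_n\to0$ be positive and let $r_n=o(\delta_n^2)$. For every procedure there are a single $P\in\mathcal M(Q)$ with $\Gamma(P)\ne0$, and nonrandom $\widehat P_n\in\mathcal M(Q)$ with $\rho(\widehat P_n,P)\le\delta_n$ for all $n$, such that*

$$P^n\big\{|T_n(O_1,\ldots,O_n;\widehat P_n)-\Gamma(P)|\ge r_n\big\}\ge 2/5\qquad\text{for infinitely many }n .$$

*(b) For each $a\in(0,1/2)$ there are a model $\mathcal M_a\subset\mathcal M(Q)$, not depending on $n$, and a constant $c'>0$ with two properties. Some estimator computed from the data has $\rho(\widehat P_n,P)=O_P(n^{-a})$ uniformly over $\mathcal M_a$, and*

$$\liminf_{n\to\infty}\ \inf_{T}\ \sup_{P\in\mathcal M_a}P^n\big\{|T-\Gamma(P)|\ge c'n^{-2a}\big\}\ge1/2 .$$

*(c) Let $P_0$ be as in Theorem 1, and let $\mathcal B$ be any class of admissible functions containing $0$. Suppose that $P_b^n\{|T-\Gamma(P_b)|>r\}\le\alpha$ for all $b\in\mathcal B$. Then some test of $b=0$ against*

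$$\Big\{b\in\mathcal B:\ \int b^2f>C\,[\,r+(\alpha n)^{-1/2}\,]\Big\}$$

*has both error probabilities at most $2\alpha$. The constant $C$ does not depend on $\mathcal B$, $n$, $r$ or $\alpha$.*

Suppose that $n^{1/4}\delta_n\to\infty$, however slowly. Part (a) with $r_n=n^{-1/4}\delta_n$ shows that every procedure fails to be root-$n$ consistent at some fixed distribution. In the other direction, the one-step estimator of $\Phi_s$ built from the same $\widehat P_n$ has error $O_P(n^{-1/2}+\delta_n^2)$. Hence $n^{-1/4}$ is the exact threshold even after optimizing over both the estimator and the definition of importance.

Part (b) shows that the obstruction also arises for a learner trained on the data. Part (c) addresses structural assumptions. Within any class of admissible perturbations, estimating $\Gamma$ is at least as hard as detecting a signal in squared $L_2$ norm, up to a root-$n$ term.

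Continuity cannot be dropped from part (a). The indicator of $\Phi_s(P)>0$ is an importance measure. At each $P$, it equals the indicator of $\Phi_s(\widehat P_n)>\delta_n^{1/2}$ for all large $n$.

### 2.4 Optimality of the ANOVA measure

Since the exponent cannot be improved, we now compare constants. Let $\ell(y,a)\in[0,1]$ be a loss that is measurable in $y$ and continuous in $a$, where $a$ ranges over a compact metric space. Define

$$\Phi_\ell(P):=\inf_gE_P\,\ell\{Y,g(Z)\}-\inf_hE_P\,\ell\{Y,h(X)\}.$$

Both infima are attained by measurable rules, and $\Phi_\ell$ is a continuous importance measure. Squared error gives $\Phi_s$. Misclassification loss gives the accuracy-based measure of Williamson et al. (2023).

For each $P_0\in\mathcal M$, fix an optimal reduced rule $g_0$. Let $\mathcal N(P_0,\epsilon)$ be the set of $P\in\mathcal M$ such that:

- $P\ll P_0$;
- the laws of $Z$ and of $Y$ given $X$ are the same under $P$ as under $P_0$;
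- $E_P\,\ell\{Y,g_0(Z)\}-\inf_gE_P\,\ell\{Y,g(Z)\}\le\epsilon$.

For squared error, the last condition reads $\|\mu_{P,s}-\mu_{P_0,s}\|^2\le\epsilon$.

Let $L_\Gamma(P_0,\epsilon)$ be the infimum of all $L$ for which some sample size $n$ and some statistic $T$ satisfy

$$P^n\{|T-\Gamma(P)|\le L/2\}\ge0.95\qquad\text{for all }P\in\mathcal N(P_0,\epsilon).$$

This is the confidence interval length that remains, however many observations are available, because the reduced fit is imperfect. The *sensitivity* of $\Gamma$ is

$$\kappa(\Gamma):=\sup_{P_0\in\mathcal M}\ \liminf_{\epsilon\downarrow0}\ \frac{L_\Gamma(P_0,\epsilon)}{\epsilon}\ \in[0,\infty].$$

**Theorem 3.** *Let $\Gamma$ be an importance measure that is continuous on all of $\mathcal M$ and has $\kappa(\Gamma)<\infty$. Then*

$$|\Gamma(P)|\le\kappa(\Gamma)\,\Phi_\ell(P)\qquad\text{for every }P\in\mathcal M .$$

*If $\Phi_\ell$ is not identically zero, then $\kappa(\Phi_\ell)=1$.*

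For squared error, this identifies $\Phi_s$ as the pointwise largest continuous importance measure with sensitivity at most one. Up to scale, it is the only nonnegative one that maximizes the ratio $\Gamma(P)/\kappa(\Gamma)$ at every $P$. The ANOVA measure was proposed for its interpretation, and it turns out to solve an optimization problem over estimands. Unlike Theorems 1 and 2, this result does not cover parameters that require positivity.

### 2.5 Invariance to transformations

The distribution in Theorem 1 may be rough, and this cannot be avoided in general. To see why, take binary $X_s$ and $Y$. Let $\pi_j$ be the conditional mean of $X_s$ given the dyadic cube of side $2^{-j}$ that contains $Z$. Put $a_j:=E_P(\pi_j-\pi_{j-1})^2$ and

$$\Gamma(P):=\Big[\mathrm{cov}_P(X_s,Y)^2-\sum_{j\ge1}\max\{a_j,(10j)^{-2}\}\Big]_+ .$$

The sum equals $\mathrm{var}_P\{E_P(X_s\mid Z)\}+\sum_j\{(10j)^{-2}-a_j\}_+$. Hence $\Gamma$ is continuous, and it vanishes under conditional independence by the Cauchy–Schwarz inequality. It is positive when $X_s=Y$ is a fair coin independent of $Z$.

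If $E_P(X_s\mid Z=\cdot)$ lies in a given Hölder ball, the $a_j$ decay geometrically. On that model, $\Gamma$ is a Lipschitz function of finitely many cell probabilities. It is therefore estimable at the root-$n$ rate, whatever the smoothness.

This example depends on how $Z$ is coded. Call $\Gamma$ *invariant* if it takes the same value at the laws of $(W,Z)$ and $(W,g(Z))$, whenever both lie in its domain and $g$ is measurable and one-to-one on a set of probability one. This is stronger than the coordinatewise invariance established by Williamson et al. (2017). It holds for $\Phi_\ell$, $\Psi_s$, conditional mutual information and the expected risk difference.

**Theorem 4.** *Let $d\ge3$, let $Q$ be any finite list, and let $\Gamma$ be continuous and invariant on $\mathcal M(Q)$. Suppose that $P,P'\in\mathcal M(Q)$ give $W$ the same law and that $\Gamma(P)\ne\Gamma(P')$. For every $\epsilon>0$ there are*

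- *a distribution $P_0=P_{f,\theta_0}$, with $f$ and $\theta_0$ infinitely differentiable and $\mathrm{TV}(P_0,P)\le\mathrm{TV}(P',P)+\epsilon$,*
- *laws $V\neq V'$ in the convex hull of $Q$, and constants $c_\beta>0$,*

*such that, for all $\beta>0$, $n\ge1$ and $\delta\in(0,1]$,*

$$\inf_T\ \sup_b\ P_b^n\Big\{|T-\Gamma(P_b)|\ge c_\beta\min\big(\delta^2,\,n^{-4\beta/(4\beta+d)}\big)\Big\}\ge\frac14 . \tag{3}$$

*Here $P_b$ has $Z\sim f$ and conditional law $P_0(\cdot\mid z)+b(z)(V'-V)$. The supremum is over all $b$ with $\|b\|_{C^\beta}\le1$, $|b|\le\delta$ and $P_b\in\mathcal M(Q)$.*

Under (A), a suitable pair always exists. Take $P=P_{f,\theta}$ with $\Gamma(P)\neq0$, and take $P'=P_{f,\theta'}$ for a pure $\theta'$ with the same mean as $\theta$.

More generally, a continuous invariant functional on $\mathcal M(Q)$ either depends only on the law of $W$ or obeys (3). Smooth difficult distributions accumulate at every point near which the functional is not determined by the law of $W$.

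For $\beta<d/4$, the bound (3) excludes uniform root-$n$ estimation even though $f$ is known. In that range, its exponent is the one attained for the expected conditional covariance with a known covariate law (Robins et al., 2008). The density $f$ in our construction vanishes on part of the cube.

Finally, call $\Gamma$ *faithful* if $\Phi_s(P)>0$ implies $\Gamma(P)\ne0$. For faithful measures, each of the two regressions is an obstacle by itself.

**Corollary 2.** *Let $d\ge3$ and let $\Gamma$ be a continuous, invariant and faithful importance measure on $\mathcal M$. Then (3) holds in each of the following:*

*(a) a model in which the laws of $X$ and of $Y$ given $Z$ are known, and the full regression is known to within $\delta$ uniformly;*

*(b) a model in which the laws of $Z$ and of $Y$ given $X$ are known, and the reduced regression is known to within $\delta$ uniformly.*

## 3 Conclusion

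The fourth-root condition and the absence of a second-order gradient might have been defects of the ANOVA measure. We have shown that all nonzero continuous measures that vanish under conditional independence share them. Within that class, the ANOVA measure has the best ratio of value to sensitivity, in the sense of Section 2.4. Changing the estimand within the class therefore cannot weaken the accuracy guarantee needed for root-$n$ estimation. Structural assumptions can, subject to Theorems 2(c) and 4.

We have not determined the best trade-off available when different nuisance functions are learned at different rates. Nor do our results give a limiting distribution under the null of zero importance.

## Supplementary material

### Proofs of lemmas and theorems

We use three classical results.

- *Stegall's principle* (Stegall, 1978). Let $G$ be upper semicontinuous and bounded above on a nonempty closed bounded convex subset of a Hilbert space. Then $G+\langle u,\cdot\rangle$ attains its maximum on that set for vectors $u$ of arbitrarily small norm.
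- *Lyapunov's theorem.* The range of a finite nonatomic $\mathbb R^m$-valued measure is convex.
- *The isomorphism theorem.* Any two nonatomic standard probability spaces are isomorphic modulo null sets.

The map $\theta\mapsto P_\theta$ is Lipschitz from $\mathcal H$ to total variation. Under (A), the bounds on the $q_k$ also give a constant $C_Q$ with

$$\rho(P_{\theta'},P_\theta)\le C_Q\|\theta'-\theta\| . \tag{4}$$

**Proof of Lemma 1.** Densities that are positive and constant on the cells of a finite product partition are dense in $\mathcal M$. Hence $\Gamma$ is nonzero at one of them. Its conditional laws are mixtures of finitely many product laws $\lambda_1(\cdot\mid B)\otimes\lambda_2(\cdot\mid B')$.

Replace each factor $\lambda_i(\cdot\mid B)$ by $(1-\epsilon)\lambda_i(\cdot\mid B)+\epsilon\lambda_i$. This moves the distribution by at most $2\epsilon$, so $\Gamma$ remains nonzero for small $\epsilon$. The new product laws have densities bounded above and away from zero. □

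**Proof of Lemma 2.** Let $m:=\sup_SF$ and $c:=m/4$. By Stegall's principle, $F(\theta)+c\|\theta\|^2+\langle u,\theta\rangle$ has a maximizer $\theta_0\in S$ for some $u$ with $\|u\|<m/4$. Since $\|\theta\|\le1$ on $S$, we have $F(\theta_0)\ge m-c-2\|u\|>0$. Maximality also gives

$$F(\theta_0)-F(\theta)\ge c\|\theta\|^2-c\|\theta_0\|^2+\langle u,\theta-\theta_0\rangle=c\|\theta-\theta_0\|^2+\langle 2c\theta_0+u,\theta-\theta_0\rangle .\qquad\square$$

**Proof of Lemma 3.** (a) Let $g_{k_1\ldots k_n}(z_1,\ldots,z_n)$ be the probability of $E$ when $Z_i=z_i$ and the $W_i$ are drawn independently from $Q_{k_i}$. Then $g\in\mathcal H^{\otimes n}$ and $P_\theta^n(E)=\langle g,\theta^{\otimes n}\rangle$.

Choose a finite sum $\tilde g$ of elementary tensors with $\|g-\tilde g\|\le\epsilon/2$. Let $S'$ consist of those $\theta\in S$ that have the same inner product as $\theta_0$ with every factor appearing in $\tilde g$. Then $\langle\tilde g,\theta^{\otimes n}\rangle$ is constant on $S'$. The claim follows because $\|\theta^{\otimes n}\|\le1$.

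(b) Let $v_1,\ldots,v_m\in\mathcal H$ define $S$. By Lyapunov's theorem, some $A'\subseteq A$ satisfies $\int_{A'}(v_{ij}-v_{ik})f=\frac12\int_A(v_{ij}-v_{ik})f$ for every $i$. Take $b=\eta(1_{A'}-1_{A\setminus A'})$. □

**Proof of Theorem 1.** Write $\gamma(\theta):=\Gamma(P_\theta)$. Let $S$ be any slice, and let $I$ be any bounded open interval that meets $\gamma(S)$ and excludes $0$. Apply Lemma 2 to $F(\theta):=\mathrm{dist}\{\gamma(\theta),\mathbb R\setminus I\}$. The distance function is 1-Lipschitz, so we obtain $\theta_0\in S$ with $\gamma(\theta_0)\in I$ and

$$|\gamma(\theta)-\gamma(\theta_0)|\ge c\|\theta-\theta_0\|^2+\langle v,\theta-\theta_0\rangle\qquad(\theta\in S). \tag{5}$$

The point $\theta_0$ is not pure, because $\gamma(\theta_0)\ne0$.

The set $\gamma(\Theta)$ is connected and contains $0$ and $\gamma(\theta^*)$. We may therefore take $S=\Theta$ and the interval $I$ of the theorem. Substituting $\theta=\theta_b$ in (5) gives (1), with constant $2c$ and function $v_j-v_k$. □

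In the next two proofs, let $p_0(w\mid z):=\sum_l\theta_{0l}(z)q_l(w)$ and

$$u(w,z):=\frac{q_j(w)-q_k(w)}{p_0(w\mid z)},\qquad J(z):=E_{P_0}\{u(O)^2\mid Z=z\}.$$

Then $dP_b/dP_0=1+bu$. The function $u$ is bounded and has conditional mean zero given $Z$. The function $J$ is bounded above and away from zero.

**Proof of Corollary 1.** Suppose that (2) holds. For $h=bu$, its two integrals equal $\langle d_1,b\rangle$ and $\langle d_2,b\otimes b\rangle$, for some $d_1\in L_2(f)$ and $d_2\in L_2(f\otimes f)$.

The bounded functions supported on $A$ and orthogonal to both $v$ and $d_1$ form an infinite-dimensional space. Choose an orthonormal sequence $b_1,b_2,\ldots$ in it. Comparing (1) and (2) along $tb_i$ as $t\to0$ gives $|\langle d_2,b_i\otimes b_i\rangle|\ge2c$ for every $i$. This contradicts Bessel's inequality. □

**Proof of Theorem 2.** *(a)* We construct nested slices $S_i$ and nested bounded open intervals $I_i$, such that $I_i$ meets $\gamma(S_i)$ and excludes $0$. Start with $S_1=\Theta$ and any such $I_1$.

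Given $(S_i,I_i)$, obtain $\theta_i$, $c_i$ and $v_i$ from (5). Let $\eta_i$ and $A_i$ be the choices associated with $\theta_i$. Choose $n_i>n_{i-1}$ so large that $\epsilon_i:=c_i(\delta_{n_i}/C_Q)^2$ satisfies

$$8r_{n_i}\le\epsilon_i<2c_i\eta_i^2p_{A_i},\qquad[\gamma(\theta_i)-\epsilon_i,\gamma(\theta_i)+\epsilon_i]\subset I_i .$$

Let $T$ be the statistic $T_{n_i}(\,\cdot\,;P_{\theta_i})$, and let $E:=\{|T-\gamma(\theta_i)|\le\epsilon_i/4\}$. By Lemma 3(a), there is a slice $S_{i+1}\subseteq S_i$ containing $\theta_i$ on which

$$\langle v_i,\theta-\theta_i\rangle=0,\qquad|P^{n_i}_\theta(E)-P^{n_i}_{\theta_i}(E)|\le1/10 .$$

On this slice, (5) becomes

$$|\gamma(\theta)-\gamma(\theta_i)|\ge c_i\|\theta-\theta_i\|^2 . \tag{6}$$

By Lemma 3(b), $S_{i+1}$ contains a segment from $\theta_i$ of squared length $2\eta_i^2p_{A_i}$. Hence, by continuity, the left side of (6) takes every value in $[0,\epsilon_i]$ on $S_{i+1}$. Define $I_{i+1}$ as follows.

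- If $P^{n_i}_{\theta_i}(E)\ge1/2$, take a component of $\{x:\epsilon_i/2<|x-\gamma(\theta_i)|<\epsilon_i\}$ that meets $\gamma(S_{i+1})$.
- Otherwise, take $\{x:|x-\gamma(\theta_i)|<\epsilon_i/8\}$.

Let $\mathcal C_i:=\{\theta\in S_{i+1}:\gamma(\theta)\in\overline{I_{i+1}}\}$, and consider $\theta\in\mathcal C_i$. We have $|T-\gamma(\theta)|\ge\epsilon_i/8\ge r_{n_i}$ on $E$ in the first case, and on the complement of $E$ in the second. In either case, the relevant event has $P_\theta^{n_i}$-probability at least $2/5$. Also, (6) gives $\|\theta-\theta_i\|\le\delta_{n_i}/C_Q$.

The sets $\mathcal C_i$ are nonempty, closed and nested, and their diameters tend to zero. They therefore have a common point $\theta$, and $\gamma(\theta)\in I_1$ is nonzero. Take $P:=P_\theta$. Put $\widehat P_{n_i}:=P_{\theta_i}$, and put $\widehat P_n:=P$ for all other $n$. The required accuracy follows from (4).

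*(b)* Take $P_0$ as in Theorem 1 and let $\bar J:=\int_AJf$. By repeatedly halving $A$, construct functions $\xi_1,\xi_2,\ldots$ with $|\xi_i|=1_A$ that are orthogonal in $L_2(Jf)$. Choose their signs so that $\int v\xi_if\ge0$.

Fix $\eta_1\in(0,\eta]$ with $\eta_1^2\bar J\le1/2$, and put $M_m:=\lceil\exp(m^{1-2a})\rceil$. Let $\mathcal M_a$ consist of $P_0$ and all $P_b$ with $b=\eta_1m^{-a}\xi_i$, where $m\ge1$ is an integer and $i\le M_m$.

Consider the $M_n$ laws with $m=n$. By (1), each has $|\Gamma(P_b)-\Gamma(P_0)|\ge c\eta_1^2p_An^{-2a}$. By orthogonality, the uniform mixture of their $n$-fold products has chi-squared divergence from $P_0^n$ equal to

$$M_n^{-1}\{(1+\eta_1^2\bar Jn^{-2a})^n-1\}\le\exp(-n^{1-2a}/2)\to0 .$$

Put $c':=c\eta_1^2p_A/2$. The event $\{|T-\Gamma(P_0)|<c'n^{-2a}\}$ has asymptotically the same probability under $P_0^n$ and under the mixture. On this event, the error at each of the $M_n$ laws exceeds $c'n^{-2a}$. This proves the lower bound.

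To estimate the distribution, compute $\hat t_i:=(n\bar J)^{-1}\sum_{l=1}^n\xi_i(Z_l)u(O_l)$ for $i\le M_n$. If $b=t\xi_{i_0}$, then $\hat t_i$ has mean $t1\{i=i_0\}$. By Hoeffding's inequality and a union bound, there is a constant $C\ge\eta_1$ such that all $\hat t_i$ lie within $Cn^{-a}$ of their means, with probability tending to one uniformly.

Let $\hat\imath$ maximize $|\hat t_i|$, and let $\hat b$ be $\hat t_{\hat\imath}\xi_{\hat\imath}$ truncated to $[-\eta,\eta]$. Work on the event just described. If $t>2Cn^{-a}$, then $m<n$, so $i_0\le M_n$, $\hat\imath=i_0$ and $|\hat b-b|\le Cn^{-a}$. Otherwise, $|\hat b-b|\le5Cn^{-a}$. By (4), $P_{\hat b}$ has the stated rate.

*(c)* The sample mean $U$ of $v(Z)u(O)/J(Z)$ has expectation $\int vbf$ under $P_b$. Its variance is at most $C_1^2/n$, for some $C_1$ not depending on $b$. Put $\tau:=C_1(\alpha n)^{-1/2}$, and reject if $|T-\Gamma(P_0)|>r$ or $|U|>\tau$.

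Under any $b\in\mathcal B$, with probability at least $1-2\alpha$, both $|T-\Gamma(P_b)|\le r$ and $|U-\int vbf|\le\tau$. On this event the test accepts if $b=0$. For general $b$, acceptance on this event and (1) imply $c\int b^2f\le2r+2\tau$. □

**Proof of Theorem 3.** We first show that $\kappa(\Phi_\ell)\le1$. An optimal full rule $h_0$ for $P_0$ is also optimal for each $P\in\mathcal N(P_0,\epsilon)$. The sample mean of $\ell\{Y,g_0(Z)\}-\ell\{Y,h_0(X)\}$ thus has expectation in $[\Phi_\ell(P),\Phi_\ell(P)+\epsilon]$, and variance at most $1/n$. Subtracting $\epsilon/2$ and letting $n$ grow gives $L_{\Phi_\ell}(P_0,\epsilon)\le\epsilon$.

It now suffices to prove the following claim: if $\Gamma(P^*)>c\,\Phi_\ell(P^*)$ for some $P^*$ and $c>0$, then $\kappa(\Gamma)\ge c$. Applying the claim to $\pm\Gamma$ gives the inequality. Applying it to $\Phi_\ell$ gives $\kappa(\Phi_\ell)\ge1$.

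By continuity, we may assume that $P^*$ has a positive density that is constant on the cells of a finite product partition. Let $B_1,\ldots,B_K$ be the cells for $X_s$, and let $f$ be the density of $Z$. Let $G_k(z)$ be the law of $Y$ given $X_s\in B_k$ and $Z=z$. Define $P_\theta$ using the product laws $Q_k(z):=\lambda_1(\cdot\mid B_k)\otimes G_k(z)$. This family contains $P^*$, and all its members share the law of $Y$ given $X$.

The function

$$F(\theta):=\min\{\Gamma(P_\theta),\Gamma(P^*)\}-c\,\Phi_\ell(P_\theta)$$

is continuous and bounded above on $\Theta$. It is positive at the point corresponding to $P^*$, and zero at every pure point. Lemma 2 gives a point $\theta_0$ that is not pure, a constant $c_1>0$ and a vector $v$. Put $P_0:=P_{\theta_0}$.

Let $\mathcal E(\theta)$ be the excess risk of $g_0$ under $P_\theta$. Since the optimal full rule does not depend on $\theta$, we have $\Phi_\ell(P_\theta)=\Lambda(\theta)-\mathcal E(\theta)$ for a continuous linear functional $\Lambda$. In particular, $\mathcal E$ is continuous, and $\mathcal E(\theta_0)=0$. On the slice where $\langle v,\theta-\theta_0\rangle=\Lambda(\theta-\theta_0)=0$, Lemma 2 yields

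$$|\Gamma(P_\theta)-\Gamma(P_0)|\ge F(\theta_0)-F(\theta)+c\,\mathcal E(\theta)\ge c_1\|\theta-\theta_0\|^2+c\,\mathcal E(\theta). \tag{7}$$

Let $0<\epsilon\le2c_1\eta^2p_A/c$, and suppose that $(n,T,L)$ has the required coverage over $\mathcal N(P_0,\epsilon)$. By Lemma 3(a), shrink the slice so that $E:=\{|T-\Gamma(P_0)|\le L/2\}$ has probability at least $0.9$ throughout it. Take $b$ from Lemma 3(b) for this smaller slice.

If $\mathcal E(\theta_b)\le\epsilon$, set $\theta:=\theta_b$. Otherwise, choose $t\in(0,1)$ with $\mathcal E(\theta_{tb})=\epsilon$ and set $\theta:=\theta_{tb}$. In both cases $P_\theta\in\mathcal N(P_0,\epsilon)$, and (7) gives $|\Gamma(P_\theta)-\Gamma(P_0)|\ge c\epsilon$.

Under $P_\theta^n$, the events $E$ and $\{|T-\Gamma(P_\theta)|\le L/2\}$ have probabilities summing to more than one, so they intersect. Hence $L\ge c\epsilon$, which proves the claim. □

**Proof of Theorem 4.** Let $\mathcal V$ be the convex hull of $Q$, a compact finite-dimensional set. For $P\in\mathcal M(Q)$, let $\nu_P$ be the law of the random element $P(\cdot\mid Z)$ of $\mathcal V$. We write $\delta_V$ for a point mass at $V$.

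*Step 1: $\Gamma$ depends only on $\nu_P$.* Suppose that two distributions have the same $\nu$. Round their conditional laws using a common finite-valued map from $\mathcal V$ to $\mathcal V$ that is uniformly close to the identity. Corresponding strata of the two rounded distributions have equal probabilities. The isomorphism theorem, applied within each stratum, gives a recoding of $Z$ that carries one rounded distribution to the other.

By invariance, the rounded distributions have the same value of $\Gamma$. By continuity, so do the original ones. We may therefore write $\Gamma[\nu]$. This is defined for every law $\nu$ on $\mathcal V$. It is weakly continuous in $\nu$, by Skorokhod's representation on $[0,1]$.

*Step 2: pooling two small strata changes $\Gamma$.* Average the densities of $P$ and $P'$ in $z$ over the cubes of a fine grid. The resulting laws $\tilde P$ and $\tilde P'$ are as close as we wish to $P$ and $P'$. They give $W$ the same law, have different values of $\Gamma$, and satisfy $\mathrm{TV}(\tilde P,\tilde P')\le\mathrm{TV}(P,P')$.

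Cut each cube into $N$ equal slabs. Let $P^{(i)}$ agree with $\tilde P'$ on the first $i$ slabs of every cube, and with $\tilde P$ elsewhere. Each $P^{(i)}$ is a probability law within $\mathrm{TV}(P,P')$ of $\tilde P$. For some $i$, we have $\Gamma(P^{(i-1)})\ne\Gamma(P^{(i)})$. Let $R$ be the union of the $i$th slabs, which has probability $1/N$ under both laws. Then

$$\nu_{P^{(i-1)}}=\nu^\circ+\nu_{\tilde P}/N,\qquad\nu_{P^{(i)}}=\nu^\circ+\nu_{\tilde P'}/N,$$

where $\nu^\circ$ is the common contribution from outside $R$.

The laws $\nu_{\tilde P}$ and $\nu_{\tilde P'}$ are finitely supported and have the same mean. Repeatedly replacing two atoms by their weighted mean reduces both to the same point mass. At least one such replacement must change $\Gamma$. Thus, with $V_t:=(1-t)V+tV'$,

$$\Gamma[\nu_1+q\{(1-w)\delta_V+w\delta_{V'}\}]\ne\Gamma[\nu_1+q\,\delta_{V_w}] \tag{8}$$

for some $V\ne V'$, $w\in(0,1)$, $q\in(0,1/N]$ and finitely supported $\nu_1\ge\nu^\circ$.

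*Step 3: a point of curvature.* Let $\varphi$ be a smooth density supported in $[-\tau,\tau]$, for a small $\tau>0$. Let $\Sigma$ be the weakly compact set of laws on $[2\tau,1-2\tau]$ with mean $w$. Let $\sigma_e$ be the member of $\Sigma$ supported on the two endpoints. For $\sigma\in\Sigma$, put

$$G(\sigma):=\Gamma[\nu_1+q\cdot\text{law of }V_t],\qquad t\sim\sigma*\varphi .$$

By (8) and weak continuity, $G(\delta_w)\ne G(\sigma_e)$ when $\tau$ is small enough. Replacing $\Gamma$ by $-\Gamma$ if necessary, write $G(\delta_w)-G(\sigma_e)=2c>0$.

Let $\sigma_0$ maximize $G(\sigma)+c\int t^2d\sigma$ over $\Sigma$. Then $\sigma_0\ne\sigma_e$. Hence $\sigma_0=a\sigma_1+(1-a)\sigma_2$, where $0<a<1$ and $\sigma_1$ is supported at distance at least $\tau'>0$ from the endpoints. For every symmetric law $H$ on $[-\tau',\tau']$, the law $\sigma_H:=a\,\sigma_1*H+(1-a)\sigma_2$ lies in $\Sigma$. Maximality gives

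$$G(\sigma_0)-G(\sigma_H)\ge ca\int t^2\,dH(t). \tag{9}$$

*Step 4: a smooth distribution.* Choose disjoint closed cubes $R_1$ and $R_2$ in the interior of $R$. Give each affine coordinates $(t,x)\in[0,1]\times[0,1]^{d-1}$. Let $\chi$ be a smooth density, compactly supported in $(0,1)^{d-1}$ and equal to a positive constant on $[1/4,3/4]^{d-1}$. Define $P_0$ as follows.

- Give $R_1$ mass $qa$ and $R_2$ mass $q(1-a)$. Within $R_l$, draw $t\sim\sigma_l*\varphi$ and $x\sim\chi$ independently, and then draw $W\sim V_t$.
- Realize each atom of $\nu_1-\nu^\circ$ on a further disjoint cube inside $R$, using a smooth compactly supported density.
- On each slab outside $R$, keep the mass and conditional law of $P^{(i)}$. Replace the uniform density by a smooth one that is compactly supported in the interior of the slab and close to uniform in $L_1$.

The pieces have disjoint compact supports, so a partition of unity extends the weights to a smooth map $\theta_0$. We have $\Gamma(P_0)=G(\sigma_0)$. The bound on $\mathrm{TV}(P_0,P)$ holds when the grid is fine, $N$ is large and the last approximation is close.

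*Step 5: perturbations with identical cross-sections.* To use (9), we need random perturbations whose law across $x$ is the same for every $t$. We obtain them by rotating bumps in $x$, which is where $d\ge3$ is needed.

Let $m:=\lceil n^{2/(4\beta+d)}\rceil$ and $h:=1/(2m)$. Tile $[1/4,3/4]^{d-1}$ by cubes of side $h$ with centers $x_l$. Fix three smooth functions with values in $[0,1]$:

- a nonzero radial function $\zeta$ on $\mathbb R^{d-1}$, supported in the ball of radius $1/3$;
- a function $\chi_0$ on $[0,1]$, equal to $0$ near $0$ and to $1$ near $1$;
- a function $\chi_1$, compactly supported in $(0,1)$ and equal to $1$ on $[\tau,1-\tau]$.

Draw independent fair signs $\xi_{l,k}$ for $0\le k\le2m$. For $r\in[k,k+1]$ and $k<2m$, define the unit vector

$$\mathbf e_l(r):=\xi_{l,k}\,(\cos\omega,\sin\omega,0,\ldots,0),\qquad\omega:=\pi\chi_0(r-k)\,1\{\xi_{l,k}\ne\xi_{l,k+1}\}.$$

The pieces join smoothly, with derivative bounds that do not depend on the signs. Put $\delta':=c_2\min(\delta,h^\beta)$ and, on $R_1$,

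$$b(t,x):=\delta'\chi_1(t)\sum_l\zeta\Big(\frac{x-x_l}{h}\Big)\Big\langle\frac{x-x_l}{h},\ \mathbf e_l(t/h)\Big\rangle .$$

Set $b=0$ elsewhere. Then $|b|\le\delta'$ and $\|b\|_{C^\beta}\le C_\beta\delta'h^{-\beta}$. For a small enough $c_2$, depending on $\beta$ but not on $n$ or $\delta$, we have $\delta'\le\tau'$, and every such $b$ is allowed in (3).

By rotational symmetry, for $t\in[\tau,1-\tau]$ the law $H$ of $b(t,x)$ under $x\sim\chi$ depends neither on $t$ nor on the signs. It is symmetric, and its second moment is $c_3\delta'^2$, with $c_3>0$ independent of $h$.

Under $P_b$, the conditional law of $W$ on $R_1$ is $V_{t+b}$, and $t+b$ has law $\sigma_1*H*\varphi$. Hence $\Gamma(P_b)=G(\sigma_H)$. By (9),

$$\Gamma(P_0)-\Gamma(P_b)\ge c\,a\,c_3\,\delta'^2\qquad\text{for every choice of signs}. \tag{10}$$

*Step 6: the perturbations cannot be detected reliably.* On the part of $R_1$ where $f>0$, we have $dP_b/dP_0=1+bu$. Here $u:=d(V'-V)/dV_t$ has conditional mean zero and $|u|\le1/\tau$. For independent copies $b$ and $b'$,

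$$\int\frac{dP_b}{dP_0}\frac{dP_{b'}}{dP_0}\,dP_0=1+\sum_{l,k}U_{l,k}.$$

In this sum, $U_{l,k}$ is the integral of $bb'u^2$ under $P_0$ over the cell where $x$ lies in the $l$th cube and $t\in[kh,(k+1)h]$.

There are at most $h^{-d}$ cells, and $|U_{l,k}|\le C\delta'^2h^d$. Each $U_{l,k}$ has mean zero, since reversing all signs turns $b$ into $-b$. The variables with even $k$ are independent, and so are those with odd $k$. The Cauchy–Schwarz inequality and Hoeffding's lemma give

$$E\Big(1+\sum_{l,k}U_{l,k}\Big)^n\le E\exp\Big(n\sum_{l,k}U_{l,k}\Big)\le\exp(C'n^2\delta'^4h^d)\le\exp(C'c_2^4).$$

For small $c_2$ this is at most $2$. The mixture of the laws $P_b^n$ then has chi-squared divergence at most $1$ from $P_0^n$, and hence total variation distance at most $1/2$.

Consequently, every statistic errs by at least half the gap in (10), with probability at least $1/4$, under $P_0$ or under some $P_b$. Since $h\ge n^{-2/(4\beta+d)}/4$, this proves (3). □

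**Proof of Corollary 2.** Choose a set $B$ with $0<\lambda_1(B)<1$. Put $a_1(x_s):=1_B(x_s)-\lambda_1(B)$ and $a_2(y):=y-\int y'\,d\lambda_2(y')$. In each part we choose a list $Q=(Q_1,Q_2)$. We let $P$ have two equally likely strata with conditional laws $Q_1$ and $Q_2$, and we let $P'$ have the constant conditional law $(Q_1+Q_2)/2$. Both give $W$ the same law.

(a) Let $Q_1$ and $Q_2$ have densities $1\pm a_1a_2$. Then $\Gamma(P')=0$, while $\Phi_s(P)>0$ and so $\Gamma(P)\neq0$. Throughout $\mathcal M(Q)$, the conditional laws of $X_s$ and of $Y$ given $Z$ are $\lambda_1$ and $\lambda_2$. A perturbation $b$ changes the full regression by at most $|b|$.

(b) Let $Q_1:=\lambda_1(\cdot\mid B)\otimes(1+a_2)\lambda_2$ and $Q_2:=\lambda_1(\cdot\mid B^c)\otimes(1-a_2)\lambda_2$. Then $\Gamma(P)=0$, while $\Phi_s(P')>0$ and so $\Gamma(P')\neq0$. Throughout $\mathcal M(Q)$, the law of $Y$ given $X$ is the same. A perturbation $b$ changes the reduced regression by at most $|b|$.

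Theorem 4 applies in both cases, and the density $f$ is fixed in its conclusion. □
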